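# Blockwise D-gap descent for sufficient equilibrium problems on product sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bigi and Passacantando proved that descent on a family of D-gap functions solves differentiable equilibrium problems if the feasible set is bounded and the gradient mappings of the bifunction are monotone. We give a D-gap method that needs neither assumption. The feasible set is a product of $N\ge1$ closed convex sets, the bifunction is additive over the blocks, and monotonicity is replaced by a weaker condition modelled on row sufficient matrices. On bounded sets, all cluster points are solutions. Under a quantitative form of the condition, with constant $K$, the same holds on unbounded sets whenever a solution exists. If the set is bounded, the quantitative condition holds, and the gradient and mixed second derivatives are Lipschitz continuous, a feasible point with gap at most $\varepsilon$ is found in $O(K^2/\varepsilon)$ iterations. This is the optimal order in $\varepsilon$ of first-order methods for monotone problems, although the class contains problems without Minty solutions. No constant of the bifunction has to be known.

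**Keywords:** Equilibrium problem, D-gap function, sufficient matrices, nonmonotone games, complexity.

## 1 Introduction

The subject of this paper is the *equilibrium problem*

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\text{for all } y\in C. \tag{EP}$$

The vectors of $\mathbb R^n$ are split into $N\ge1$ blocks, and

$$C=C_1\times\dots\times C_N,\qquad f(x,y)=\sum_{i=1}^N f_i(x,y_i). \tag{1}$$

We always assume that each $C_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, that $f_i$ is continuously differentiable, that $f_i(x,\cdot)$ is convex for every $x\in\mathbb R^n$, and that $f_i(x,x_i)=0$ for $x\in C$. For $N=1$, (1) imposes no structure and we have the usual setting of D-gap methods. Nash games with $N$ players and variational inequalities on product sets have the form (1). A survey of models and algorithms is given in [5].

D-gap functions turn (EP) into an unconstrained minimization problem. They were introduced for variational inequalities in [24, 27] and for (EP) in [15, 28]. Most descent methods for gap or D-gap functions, including the recent one in [1], need strict or strong monotonicity. Solodov and Tseng [26] treated monotone variational inequalities on bounded sets by changing the D-gap function during the computation. Bigi and Passacantando extended this approach to (EP). Their main result [6, Theorem 3.2] states that the cluster points of their method are solutions if $C$ is bounded and

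$$\langle\nabla_xf(x,y)-\nabla_xf(x,z),y-z\rangle\ge0\qquad\text{for all } x\in\mathbb R^n,\ y,z\in C. \tag{2}$$

It gives no rate. Their result for unbounded sets [6, Theorem 3.3] assumes that the sublevel sets of the D-gap functions are bounded, and that a parameter sequence generated by the algorithm is bounded too.

Other methods give more in particular cases. Monotone Lipschitz variational inequalities can be solved with $O(1/\varepsilon)$ operator evaluations, possibly up to a logarithm depending on the method and the accuracy measure [8, 21], and this order is optimal [20, 23]. Global bounds beyond monotonicity usually rest on a Minty solution [2, 11]. Without one, linear rates for gap functions follow from error bounds [16, 29], and [29] also gives a homotopy method for affine problems. On product sets, conditions of $P$-matrix type yield convergence of D-gap and regularization methods [9, 13]. For $P_*(\kappa)$ complementarity problems, interior point methods have bounds that are logarithmic in $1/\varepsilon$ [12, 14, 17, 25]. Those bounds grow with the size of the cone and, for nonlinear maps, need conditions of scaled Lipschitz type.

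We improve the theorem of [6] in three respects, by means of a different search direction and stepsize rule.

- Condition (2) is replaced by *sufficiency*, a blockwise sign condition imposed only at feasible points (Theorem 3.2).
- For *$K$-sufficient* bifunctions, boundedness of $C$ is replaced by existence of a solution (Theorem 3.3). This covers every solvable problem satisfying (2).
- For $K$-sufficient bifunctions on bounded sets, with Lipschitz gradient and mixed second derivatives, the gap falls below $\varepsilon$ within $O(K^2/\varepsilon)$ iterations (Theorem 4.1). The bound has no explicit dependence on $n$ or $N$. An iteration uses $N$ products of a mixed second derivative with a vector.

To our knowledge, a dimension-free bound of order $1/\varepsilon$ is new even for nonlinear variational inequalities on boxes with $P_*(\kappa)$ Jacobians.

The family of D-gap functions and the null steps are taken from [6, 26]. Our conditions adapt row sufficient matrices [7], $P_*(\kappa)$ matrices [14] and their Cartesian version [17]. Adding a gradient step on the merit function to an operator step is the idea of consensus optimization for unconstrained games [3, 19]. The main new ingredient is that each block has its own stepsize, obtained from the multipliers of a convex program.

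Section 2 introduces sufficiency and derives a bound on the gap function. Section 3 presents the method and proves its convergence, first on bounded and then on unbounded sets. Section 4 proves the complexity bound.

## 2 Gap and D-gap functions

Until Section 3.1, $C$ is bounded and $D>0$ is an upper bound on its diameter. Norms are Euclidean, $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. For $\sigma\ge0$ let

$$\varphi_\sigma(x)=-\min\{f(x,y)+\tfrac\sigma2\|y-x\|^2:\ y\in C\}. \tag{3}$$

This function is continuous and nonnegative on $C$, and its zeros in $C$ are the solutions of (EP). For $\sigma>0$ the minimizer $y_\sigma(x)$ is unique and $\varphi_\sigma$ is continuously differentiable, with

$$\nabla\varphi_\sigma(x)=-\nabla_xf(x,y_\sigma(x))+\sigma(y_\sigma(x)-x) \tag{4}$$

(see [5, 18]). For $0<\alpha<\beta$, the D-gap function $\varphi_{\alpha,\beta}=\varphi_\alpha-\varphi_\beta$ is nonnegative on $\mathbb R^n$. Definition (3) gives

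$$\varphi_{\alpha,\beta}\le\varphi_\alpha\le\varphi_0\le\varphi_\alpha+\alpha D^2/2\qquad\text{on } C. \tag{5}$$

Since $f$ vanishes on the diagonal of $C\times C$, we also have

$$\langle\nabla_xf(x,x)+\nabla_yf(x,x),y-x\rangle=0\qquad\text{for all }x,y\in C. \tag{6}$$

For $x,y\in C$ put

$$a_i(x,y)=\langle\nabla_{x_i}f(x,y),y_i-x_i\rangle,\qquad p_i(x,y)=f_i(x,y_i)+a_i(x,y).$$

The next definition also applies to unbounded sets.

**Definition 2.1.** The bifunction $f$ is *sufficient* on $C$ if, for all $x,y\in C$,

$$p_i(x,y)\le0\ \text{ for all } i\quad\Longrightarrow\quad p_i(x,y)=0\ \text{ for all } i.$$

It is *$K$-sufficient* on $C$, where $K\ge1$, if

$$\sum_i p_i(x,y)^-\le K\sum_i p_i(x,y)^+\qquad\text{for all }x,y\in C. \tag{7}$$

Clearly $K$-sufficiency implies sufficiency. For $K=1$, (7) reads $\sum_ip_i\ge0$, which is the condition used for gap functions in [4]. It follows from (2), because (2), (6) and convexity give

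$$\langle\nabla_xf(x,y),y-x\rangle\ge\langle\nabla_xf(x,x),y-x\rangle=-\langle\nabla_yf(x,x),y-x\rangle\ge-f(x,y).$$

For $N=1$ both notions reduce to the condition of [4], so any further gain comes from the block structure.

For a variational inequality, that is $f(x,y)=\langle F(x),y-x\rangle$, we have $p_i=\langle(JF(x)^Td)_i,d_i\rangle$ with $d=y-x$. Thus, with scalar blocks, $f$ is sufficient if the Jacobians $JF(x)$ are row sufficient, and it is $(1+4\kappa)$-sufficient if their transposes are $P_*(\kappa)$ matrices.

The method will drive to zero the continuous nonnegative function

$$\chi(x,y)=\sum_i a_i(x,y)^++f(x,y)+\varphi_0(x),\qquad x,y\in C.$$

**Lemma 2.1.** Let $x,y\in C$.

(a) If $f$ is sufficient on $C$ and $\chi(x,y)=0$, then $x$ solves (EP).

(b) If $f$ is $K$-sufficient on $C$, then $\varphi_0(x)\le K\chi(x,y)$.

**Proof.** Set $e_i=-\min_{C_i}f_i(x,\cdot)$ and $c_i=a_i(x,y)^++f_i(x,y_i)+e_i$. These numbers are nonnegative and satisfy $p_i(x,y)\le c_i-e_i$. Moreover, $\sum_ie_i=\varphi_0(x)$ and $\sum_ic_i=\chi(x,y)$.

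In case (a) all $c_i$ vanish, so $p_i\le-e_i\le0$. Sufficiency forces $p_i=0$, hence $e_i=0$, for all $i$.

Part (b) is an instance of the following consequence of (7), valid for any nonnegative numbers $c_i,e_i$:

$$p_i(x,y)\le c_i-e_i\ \text{ for all } i\quad\Longrightarrow\quad\sum_ie_i\le K\sum_ic_i. \tag{8}$$

Indeed, $p_i^+\le c_i$, and therefore $\sum_ie_i\le\sum_ic_i-\sum_ip_i\le\sum_ic_i+(K-1)\sum_ip_i^+\le K\sum_ic_i$. □

Row sufficiency characterizes the matrices for which the natural quadratic program of a linear complementarity problem never has spurious KKT points [7]. There is a similar obstruction for D-gap functions.

**Proposition 2.1.** Suppose that $f(x,y)=\langle Ax+q,y-x\rangle$ is not sufficient on $C$, a property that does not depend on $q$. Then there are a product of segments $B\subseteq C$ and $c>0$ such that, for any $0<\alpha<\beta$ and a suitable $q=q(\alpha,\beta)$, the D-gap function of the problem on $B$ has a stationary point with value at least $c$.

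**Proof.** Take $z,y\in C$ such that $d=y-z$ satisfies $\langle(A^Td)_i,d_i\rangle\le0$ for all $i$ and $c=-\langle A^Td,d\rangle>0$. Put $B=\prod_i[z_i,y_i]$, $w=(A^Td-\alpha d)/(\beta-\alpha)$ and $x=z+w$. Choose $q$ so that $Ax+q=\beta w$.

Then $y_\beta(x)=z$. The gradient at $y$ of the objective defining $y_\alpha(x)$ is $\beta w+\alpha(d-w)=A^Td$, so $y_\alpha(x)=y$. Now (3) and (4) give $\nabla\varphi_{\alpha,\beta}(x)=0$ and $\varphi_{\alpha,\beta}(x)=c+\frac\alpha2\|d\|^2+\frac{\beta-\alpha}2\|w\|^2\ge c$. □

## 3 Solution method

The methods of [6, 26] search along $y_\alpha(x)-y_\beta(x)$. Under sufficiency this may be an ascent direction, and extragradient steps may fail as well.

**Example 3.1.** Let $N=5$ and $C=[-1,1]^5$, with indices taken modulo 5. Consider the variational inequality with

$$F_i(x)=x_i+\omega_i(x_{i+1}),$$

where the $\omega_i$ are smooth and $0\le\omega_i'\le5$. With $d=y-x$ we have $p_i=d_i^2+c_id_id_{i-1}$ for some $c_i\in[0,5]$. Signs cannot alternate around an odd cycle, so every $d\ne0$ has an index with $d_i\ne0$ and $d_id_{i-1}\ge0$. Thus $\sum_ip_i^+>0$ on the compact set $\{\|d\|=1\}\times[0,5]^5$. By homogeneity, $f$ is $K$-sufficient for some $K$.

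Now take $\omega_i(s)=5s$, so that $F(x)=Ax$. A solution satisfies $x_iF_i(x)\le0$ for all $i$, and the same sign argument shows that $0$ is the only one. The invertible matrix $A$ has the eigenvalue $\mu=1+5e^{4\pi\mathrm i/5}$, with $\operatorname{Re}\mu<0<\operatorname{Re}\mu^2$. This has three consequences.

- The inequality $\sum_ir_ix_iF_i(x)\ge0$ fails somewhere on $C$ for every choice of weights $r_i>0$. Hence there is no Minty solution, even after weighting the blocks.
- Near $0$, the extragradient iteration with stepsizes $s,s'>0$ is $x\mapsto(I-sA+ss'A^2)x$. It is unstable, since $\operatorname{Re}(1-s\mu+ss'\mu^2)>1$.
- Near $0$, the derivative of $\varphi_{\alpha,\beta}$ along $y_\alpha(x)-y_\beta(x)$ is $-(1/\alpha-1/\beta)^2\langle A(Ax),Ax\rangle$. For any $0<\alpha<\beta$ it is positive at some points.

We now construct the step. Let $X=\{x:\operatorname{dist}(x,C)\le D\}$, and fix bounded maps $b_i:C\times C\to\mathbb R^n$. They serve as slopes in a linear model of $a_i$. Any choice, for instance $b_i=0$, gives convergence, while Section 4 uses $b_i=\nabla_ya_i$.

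A number $L\ge\alpha$ is called *admissible* for $\alpha>0$ if

$$\|\nabla f(w)-\nabla f(w')\|\le L\|w-w'\|+\alpha D\qquad\text{for all }w,w'\in X\times C, \tag{9}$$

$$\sum_i\big|a_i(z,u)-a_i(z,y)-\langle b_i(z,y),u-y\rangle\big|\le L\|u-y\|^2+\alpha D^2\qquad\text{for all }z,y,u\in C. \tag{10}$$

The left-hand sides are bounded and tend to zero uniformly as $\|w-w'\|\to0$ and $\|u-y\|\to0$. Hence every $\alpha>0$ has an admissible number. As in universal gradient methods [22], these numbers appear only in the analysis.

Given $x\in X$, $\alpha>0$ and $t\in(0,1/40]$, set

$$\beta=\frac{\alpha}{4t^2},\qquad y=y_\alpha(x),\qquad z=y_\beta(x),\qquad \ell_i(u)=a_i(z,y)+\langle b_i(z,y),u-y\rangle.$$

By strong convexity,

$$\Delta(u):=f(x,u)+\tfrac\alpha2\|u-x\|^2+\varphi_\alpha(x)\ \ge\ \tfrac\alpha2\|u-y\|^2\qquad\text{for all }u\in C. \tag{11}$$

Let $v$ be the solution and $\nu\ge0$ the optimal value of the strongly convex program

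$$\min\Big\{t\sum_i\ell_i(u)^++\tfrac12\Delta(u):\ u\in C\Big\}. \tag{12}$$

Since $\ell_i^+=\max\{\tau_i\ell_i:0\le\tau_i\le1\}$, the minimax theorem provides multipliers $\tau\in[0,1]^N$ such that

$$t\sum_i\tau_i\ell_i(u)+\tfrac12\Delta(u)\ge\nu\qquad\text{for all }u\in C. \tag{13}$$

Let $T$ be the linear map that multiplies block $i$ by $\tau_i$. The trial point is

$$\hat x=x+t\,T(y-z)-\nabla\varphi_{\alpha,\beta}(x)/\beta. \tag{14}$$

The following alternative is the basis of the method. It needs neither monotonicity nor sufficiency.

**Theorem 3.1.** Let $x\in X$, let $L$ be admissible for $\alpha$, and let $0<t\le\alpha/(40L)$. Then either

$$\|\hat x-z\|\le D\quad\text{and}\quad\varphi_{\alpha,\beta}(\hat x)\le\varphi_{\alpha,\beta}(x)-t\alpha D^2, \tag{15}$$

or

$$\chi(z,v)\le21\alpha D^2. \tag{16}$$

**Proof.** Write $\varphi=\varphi_{\alpha,\beta}$, $g=\nabla\varphi(x)$, $\gamma=\|g\|/\beta$ and $\theta=tL/\alpha$, so that $t\le\theta\le1/40$. Every point of $C$ lies within $2D$ of $x$. By (4),

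$$g=\beta(x-z)+h,\qquad h=\nabla_xf(x,z)-\nabla_xf(x,y)-\alpha(x-y).$$

Inequality (9) gives $\|h\|\le4LD$, hence $\|h\|/\beta\le16\theta tD\le tD$. Since $\hat x-z=tT(y-z)-h/\beta$, we obtain

$$\|\hat x-z\|\le2tD\le D,\qquad\|x-z\|\le\gamma+tD. \tag{17}$$

In particular, $\hat x\in X$.

*Estimate of the new value.* Put $u=y_\alpha(\hat x)$, $s=\|u-y\|\le D$, and

$$E=t\alpha D^2,\qquad P=\beta\gamma^2,\qquad Q=\alpha s^2.$$

The definition of $\beta$ and the arithmetic-geometric mean inequality give

$$Lt^2D^2=\theta E,\qquad L\gamma^2=4t\theta P,\qquad\alpha D\gamma\le E+tP,\qquad Ls\gamma\le\theta(P+Q). \tag{18}$$

Split $d=\hat x-x$ as $d=\xi+\eta$, where

$$\xi=tT(u-z),\qquad\eta=tT(y-u)-g/\beta.$$

Then $\|\xi\|\le tD$, $\|\eta\|\le ts+\gamma$ and, by (14), $\|d\|\le tD+\gamma$. Since $C$ is a product of convex sets, $z+\xi\in C$. Using this point in the minimum that defines $\varphi_\beta(\hat x)$, we get

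$$\varphi(\hat x)\le f(\hat x,z+\xi)+\tfrac\beta2\|x-z+\eta\|^2-f(\hat x,u)-\tfrac\alpha2\|\hat x-u\|^2.$$

On the other hand,

$$\varphi(x)-\Delta(u)=f(x,z)+\tfrac\beta2\|x-z\|^2-f(x,u)-\tfrac\alpha2\|x-u\|^2.$$

Subtract, expand $f$ at $(x,z)$ and $(x,u)$ by means of (9), and discard the term $-\frac\alpha2\|d\|^2$. The result is

$$\varphi(\hat x)-\varphi(x)+\Delta(u)\le A_1+A_2+A_3+A_4,$$

where

$$\begin{aligned}
A_1&=\langle g,\eta\rangle+\tfrac\beta2\|\eta\|^2,\\
A_2&=\langle\nabla_xf(x,y)-\nabla_xf(x,u)+\alpha(u-y),\eta\rangle,\\
A_3&=\langle\nabla_xf(x,z)+\nabla_yf(x,z)-\nabla_xf(x,u)-\alpha(x-u),\xi\rangle,\\
A_4&=L\|d\|^2+\tfrac L2\|\xi\|^2+\alpha D(2\|d\|+\|\xi\|).
\end{aligned}$$

Completing the square in $A_1$, and using (9) and (18) for $A_2$ and $A_4$, we find

$$\begin{aligned}
A_1&=\tfrac\beta2\|tT(y-u)\|^2-P/2\le Q/8-P/2,\\
A_2&\le(2Ls+\alpha D)(ts+\gamma)\le4\theta Q+(2\theta+t)P+2E,\\
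A_4&\le(5+3\theta)E+(2+8\theta)tP.
\end{aligned}$$

In $A_3$, the term containing $\alpha(x-u)$ is at most $2E$. Replace $x$ by $z$ in the three gradients. By (9), (17) and (18), the error is at most

$$3(L\|x-z\|+\alpha D)tD\le3\theta(2E+tP)+3E.$$

After this replacement the contributions of the first two gradients cancel by (6), and the third contributes $-t\sum_i\tau_ia_i(z,u)$. Applying (10), we obtain

$$A_3\le-t\sum_i\tau_i\ell_i(u)+\theta Q+(6+6\theta)E+3\theta tP.$$

In the sum of the four bounds, the coefficients of $Q$, $P$ and $E$ are respectively

$$\tfrac18+5\theta\le\tfrac14,\qquad-\tfrac12+2\theta+3t+11\theta t\le-\tfrac14,\qquad13+9\theta\le14.$$

Since $Q/4\le\Delta(u)/2$ by (11), inequality (13) yields

$$\varphi(\hat x)-\varphi(x)\le-\nu-P/4+14E. \tag{19}$$

*The alternative.* Suppose that (15) fails. By (17) and (19), $\nu+P/4<15E$. It follows that

$$\Delta(v)\le2\nu\le\alpha D^2,\qquad\gamma^2\le240t^3D^2\le9t^2D^2.$$

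Hence (17) gives $L\|x-z\|\le4LtD\le\alpha D$. By (11), $L\|v-y\|^2\le2\theta\Delta(v)/t\le\Delta(v)/(2t)$. Therefore (10) implies

$$\sum_ia_i(z,v)^+\le\sum_i\ell_i(v)^++\frac{\Delta(v)}{2t}+\alpha D^2=\frac\nu t+\alpha D^2\le16\alpha D^2.$$

By (9), the gradient of $f(z,\cdot)-f(x,\cdot)$ has norm at most $2\alpha D$ on $C$. So every $w\in C$ satisfies

$$\begin{aligned}
f(z,v)-f(z,w)&\le f(x,v)-f(x,w)+2\alpha D^2\\
&\le\Delta(v)+\tfrac\alpha2\|w-x\|^2+2\alpha D^2\le5\alpha D^2,
\end{aligned}$$

where the second inequality uses $\Delta(w)\ge0$. Maximizing over $w$ gives $f(z,v)+\varphi_0(z)\le5\alpha D^2$, and (16) follows. □

The algorithm keeps the same D-gap function as long as (15) holds. Otherwise it performs a null step, which halves $\alpha$ if (16) holds and halves $t$ if it does not.

**Algorithm**

**Step 0.** Choose $x^0\in C$. Set $\alpha_0=\varphi_0(x^0)/D^2$, $t=1/40$ and $k=0$.

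**Step 1.** If $\varphi_0(x^k)=0$, STOP. Otherwise set $x=x^k$, $\alpha=\alpha_k$ and $\beta=\alpha/(4t^2)$.

**Step 2.** Compute $y=y_\alpha(x)$, $z=y_\beta(x)$, the solution $v$ and multipliers $\tau$ of (12), and the point $\hat x$ in (14).

**Step 3.** If (15) holds, set $x=\hat x$ and go to Step 2.

**Step 4.** If (16) holds, set $x^{k+1}=z$, $\alpha_{k+1}=\alpha_k/2$ and $k=k+1$. Otherwise set $t=t/2$. Go to Step 1.

An *iteration* is one execution of Step 2. A *run* is the sequence of iterations between two consecutive visits to Step 1.

**Theorem 3.2.** If $f$ is sufficient on $C$ and $C$ is bounded, then the algorithm either stops at a solution of (EP) or generates an infinite sequence $\{x^k\}\subseteq C$ whose cluster points all solve (EP).

**Proof.** The first condition in (15) keeps $x$ in $X$. The D-gap function is nonnegative, and by (5) its value at the start of a run is at most $\varphi_0(x^k)$. Hence a run has at most

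$$1+\frac{\varphi_0(x^k)}{t\alpha_kD^2} \tag{20}$$

iterations. If $L$ is admissible for $\alpha_k$, Theorem 3.1 shows that $t$ can be halved at index $k$ only when $t>\alpha_k/(40L)$. So each index has finitely many runs.

If the algorithm stops, $x^k$ is a solution. Otherwise $k\to\infty$, and there are points $v^k\in C$ with

$$\chi(x^k,v^k)\le21\alpha_{k-1}D^2=42\alpha_kD^2\qquad(k\ge1). \tag{21}$$

By compactness and continuity, every cluster point $x^*$ of $\{x^k\}$ satisfies $\chi(x^*,v^*)=0$ for some $v^*\in C$. Lemma 2.1(a) completes the proof. □

With $b_i=0$, program (12) need not be solved. In that case $v=y$, and one can take $\tau_i=1$ if $a_i(z,y)>0$ and $\tau_i=0$ otherwise. The step then uses only first derivatives and the minimizers $y_\alpha$ and $y_\beta$.

### 3.1 Convergence in the unbounded case

Now let $C$ be possibly unbounded. The algorithm of [6] can stall in this case. For a variational inequality on $\mathbb R^n$ with the Euclidean regularizer, the left-hand side of its descent test [6, (22)] is identically zero, so only null steps are taken.

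We truncate $C$ and use a test to decide when the truncation must be enlarged. Let $G(x)=\nabla_yf(x,x)$. By convexity and (1), a point $x\in C$ solves (EP) if and only if

$$\langle G_i(x),y_i-x_i\rangle\ge0\qquad\text{for all }y_i\in C_i\text{ and all }i. \tag{22}$$

Fix $x^0\in C$ and define

$$C^r=\{y\in C:\|y_i-x_i^0\|\le r\text{ for all }i\},\qquad\psi_r(x)=\max_{y\in C^r}\langle G(x),x-y\rangle.$$

The *truncated algorithm* starts with $r=1$ and applies the algorithm to the problem on $C^r$, from $x^0$ and with $D=2r\sqrt N$. The following instruction is added at the beginning of Step 1:

> If $\psi_{2r}(x^k)>r\,\psi_r(x^k)$, double $r$ and return to Step 0.

**Theorem 3.3.** Let $f$ be $K$-sufficient on $C$. The truncated algorithm doubles $r$ finitely many times if and only if (EP) has a solution. In that case, it either stops at a solution or generates, after the last doubling, a bounded infinite sequence $\{x^k\}$ whose cluster points all solve (EP).

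The proof needs two lemmas. The first is an argument of mountain pass type.

**Lemma 3.1.** If $C$ is bounded and $f$ is sufficient on $C$, then an isolated solution of (EP) is its only solution.

**Proof.** Let $x'$ be an isolated solution and $x''$ another solution. Choose $0<\rho<\|x''-x'\|$ so that $S=\{x\in C:\|x-x'\|=\rho\}$ contains no solution. Then $\varphi_0\ge3c$ on $S$ for some $c>0$.

Suppose that $x$ is a stationary point of $\varphi_\alpha$ over $C$, and let $y=y_\alpha(x)$. Moving only block $i$ towards $y_i$ and using (4) gives $a_i(x,y)\le\alpha\|y_i-x_i\|^2$. Moreover, $f(x,y)+\varphi_0(x)\le\alpha D^2/2$ by (5). Thus $\chi(x,y)\le3\alpha D^2/2$.

By Lemma 2.1(a), $\chi$ has a positive minimum on $\{(x,y)\in C\times C:\varphi_0(x)\ge c\}$. We can therefore fix $\alpha>0$ so small that $\varphi_\alpha\ge2c$ on $S$ and the compact set $U=\{x\in C:\varphi_\alpha(x)\ge c\}$ contains no stationary point.

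Let $d(x)=\Pi_C(x-\nabla\varphi_\alpha(x))-x$, where $\Pi_C$ is the projection onto $C$. This continuous map vanishes exactly at the stationary points and satisfies $\langle\nabla\varphi_\alpha,d\rangle\le-\|d\|^2$ on $C$. For $s\in(0,1]$, the map $\Theta(x)=x+s\,d(x)$ sends $C$ into itself and fixes every solution. For small $s$, uniform continuity shows that $\Theta$ lowers $\varphi_\alpha$ by at least a fixed positive amount on $U$, and sends $C\setminus U$ into $\{\varphi_\alpha<2c\}$.

Consequently $\Theta^j(C)\subseteq\{\varphi_\alpha<2c\}$ for large $j$. The connected set $\Theta^j(C)$ then contains $x'$ and $x''$ but does not meet $S$, which is impossible. □

The second lemma turns (7) into a two-point inequality for $G$. For differentiable maps and scalar blocks, results of this kind go back to Gale and Nikaido [10]; see also [25] for $P_*(\kappa)$ maps. Here $G$ is only continuous.

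**Lemma 3.2.** Let $f$ be $K$-sufficient on $C$. For $x',x''\in C$, the numbers $m_i=\langle G_i(x'')-G_i(x'),x_i''-x_i'\rangle$ satisfy

$$\sum_im_i^-\le16K\sum_im_i^+.$$

**Proof.** Take $\lambda_1,\dots,\lambda_N>0$, let $\Lambda$ multiply block $i$ by $\lambda_i$, and write $\|w\|_\Lambda^2=\langle\Lambda w,w\rangle$. On $B=\prod_i[x_i',x_i'']$ consider

$$\tilde f(x,y)=f(x,y)+\langle\Lambda(x-x')-G(x'),y-x\rangle.$$

A tilde marks the objects associated with $\tilde f$ and $B$. Direct computation gives

$$\tilde p_i(x,y)=p_i(x,y)+\lambda_i\|y_i-x_i\|^2,\qquad\tilde G(x)=G(x)-G(x')+\Lambda(x-x').$$

In particular, $x'$ solves the problem defined by $\tilde f$ and $B$.

*This solution is unique.* Suppose that $\bar x\ne x'$ is another one. On $\bar B=\prod_i[x_i',\bar x_i]$ consider

$$\bar f(x,y)=\tilde f(x,y)-\big\langle\Lambda\big(x-\tfrac12(x'+\bar x)\big),y-x\big\rangle.$$

This bifunction has the same $p_i$ as $f$, so it is sufficient on $\bar B$. By (22), the map $\bar G(x)=\nabla_y\bar f(x,x)$ satisfies

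$$\langle\bar G_i(x'),\bar x_i-x_i'\rangle\ge\tfrac{\lambda_i}2\|\bar x_i-x_i'\|^2,\qquad\langle\bar G_i(\bar x),x_i'-\bar x_i\rangle\ge\tfrac{\lambda_i}2\|\bar x_i-x_i'\|^2.$$

So both $x'$ and $\bar x$ solve the problem defined by $\bar f$ and $\bar B$. If $x\in\bar B$ is close to $x'$ and $x_i\ne x_i'$, the first inequality and continuity give $\langle\bar G_i(x),x_i'-x_i\rangle<0$. Hence $x'$ is an isolated solution, contrary to Lemma 3.1.

*An error bound.* We claim that for every $w\in B$ there is $x\in B$ with

$$\|x-w\|_\Lambda^2\le4K\tilde\varphi_0(w),\qquad\tilde\varphi_0(x)\le\tilde\varphi_0(w)/4. \tag{23}$$

Let $x^\alpha$ minimize $\tilde\varphi_\alpha+\|\cdot-w\|_\Lambda^2/(4K)$ over $B$, and let $(x,y)$ be a cluster point of $(x^\alpha,\tilde y_\alpha(x^\alpha))$ as $\alpha\downarrow0$. Comparing $x^\alpha$ with $w$ proves the first inequality in (23).

The point $y$ minimizes $\tilde f(x,\cdot)$ over $B$. Thus the numbers $e_i=-\tilde f_i(x,y_i)$ are nonnegative and sum to $\tilde\varphi_0(x)$. Test the optimality of $x^\alpha$ by moving block $i$ towards the corresponding block of $\tilde y_\alpha(x^\alpha)$. In the limit this gives

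$$\tilde a_i(x,y)\le\frac{\lambda_i}{2K}\langle x_i-w_i,y_i-x_i\rangle.$$

It follows that

$$p_i(x,y)=-e_i+\tilde a_i(x,y)-\lambda_i\|y_i-x_i\|^2\le-e_i+\frac{\lambda_i\|x_i-w_i\|^2}{16K^2}.$$

By (8), $\tilde\varphi_0(x)\le\|x-w\|_\Lambda^2/(16K)$, which completes the proof of (23).

Apply (23) repeatedly, starting from $x''$. The resulting sequence converges to a solution, which must be $x'$. Its total length in the norm $\|\cdot\|_\Lambda$ is at most $4\sqrt{K\tilde\varphi_0(x'')}$. Together with the convexity of $\tilde f(x'',\cdot)$, this yields

$$\sum_i\lambda_i\|x_i''-x_i'\|^2\le16K\tilde\varphi_0(x'')\le16K\sum_i\big(m_i+\lambda_i\|x_i''-x_i'\|^2\big)^+.$$

For the blocks with $x_i''\ne x_i'$, choose $\lambda_i=(m_i^-+\delta)/\|x_i''-x_i'\|^2$ and let $\delta\downarrow0$. The other blocks contribute nothing. □

**Proof of Theorem 3.3.** Suppose that there are finitely many doublings, and let $r$ be the last radius. Theorem 3.2 applies on $C^r$. Let $\bar x$ be the final point or any cluster point. It solves the problem on $C^r$, so $\psi_r(\bar x)=0$. All the points $x^k$ satisfy $\psi_{2r}\le r\psi_r$, so $\psi_{2r}(\bar x)=0$ by continuity. The set $C^{2r}$ is a neighbourhood of $\bar x$ in $C$. Hence (22) holds on $C$, and $\bar x$ solves (EP).

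Conversely, let $x^*$ solve (EP), let $r$ be so large that $x^*\in C^{r/2}$, and take $x\in C^r$. Put

$$\mu_i=\langle G_i(x),x_i-x_i^*\rangle,\qquad m_i=\langle G_i(x)-G_i(x^*),x_i-x_i^*\rangle.$$

By (22), $m_i\le\mu_i$. Choosing $y_i=x_i^*$ when $\mu_i>0$ and $y_i=x_i$ otherwise shows that $\sum_i\mu_i^+\le\psi_r(x)$. Lemma 3.2 therefore gives

$$\langle G(x),x-x^*\rangle\ge-\sum_im_i^-\ge-16K\psi_r(x).$$

For $y\in C^{2r}$, the point $(2x^*+y)/3$ belongs to $C^r$. Thus

$$\langle G(x),x-y\rangle\le3\psi_r(x)-2\langle G(x),x-x^*\rangle\le35K\psi_r(x).$$

So $\psi_{2r}\le35K\psi_r$ on $C^r$, and no doubling occurs once $r$ is also at least $35K$. □

## 4 Complexity results

We return to bounded sets. Accuracy is measured by the unregularized gap $\varphi_0$, so that $\varphi_0(x)\le\varepsilon$ means $f(x,y)\ge-\varepsilon$ for all $y\in C$.

### 4.1 Iteration bound

**Theorem 4.1.** Let $C$ be bounded and let $f$ be $K$-sufficient on $C$. Suppose that $\nabla f$ is $L_1$-Lipschitz on $X\times C$. Suppose also that $\nabla_xf(x,\cdot)$ has a Jacobian $J(x,y)$ which is continuous on $C\times C$ and $L_2$-Lipschitz in $y$ there. Put $M=L_1+L_2D/2$, and run the algorithm with $b_i=\nabla_ya_i$.

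Then, for every $0<\varepsilon<\varphi_0(x^0)$, a point $x^k\in C$ with $\varphi_0(x^k)\le\varepsilon$ is generated within

$$c\left(\frac{K^2MD^2}{\varepsilon}+K\log_2\frac{84K\varphi_0(x^0)}{\varepsilon}\right)$$

iterations, where $c$ is an absolute constant.

**Proof.** Let $z,y,u\in C$ and $w=\nabla_xf(z,u)-\nabla_xf(z,y)$. The $i$-th difference in (10) equals

$$\langle w_i,u_i-y_i\rangle+\big\langle\big(w-J(z,y)(u-y)\big)_i,\ y_i-z_i\big\rangle.$$

By the Cauchy-Schwarz inequality, the absolute values of these numbers sum to at most

$$L_1\|u-y\|^2+\tfrac{L_2}2\|u-y\|^2D=M\|u-y\|^2.$$

Hence $\max\{M,\alpha\}$ is admissible for every $\alpha>0$. By Theorem 3.1, $t$ is halved at index $k$ only if $1/t<40\max\{1,M/\alpha_k\}$. Since $\{\alpha_k\}$ decreases, every stepsize used at index $k$ satisfies

$$1/t\le80(1+M/\alpha_k).$$

Lemma 2.1(b), inequality (21) and the choice of $\alpha_0$ give

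$$\varphi_0(x^k)\le42K\alpha_kD^2\qquad(k\ge0). \tag{24}$$

By (20), a run with stepsize $t$ therefore has at most $1+42K/t\le43K/t$ iterations. The stepsize is halved between consecutive runs with the same index. So index $k$ accounts for at most $6880K(1+M/\alpha_k)$ iterations.

Let $m\ge1$ be the first index with $\varphi_0(x^m)\le\varepsilon$. By (24), $\varepsilon<42K\alpha_{m-1}D^2$, and therefore

$$\sum_{k<m}\frac1{\alpha_k}\le\frac2{\alpha_{m-1}}\le\frac{84KD^2}\varepsilon,\qquad m\le\log_2\frac{84K\varphi_0(x^0)}\varepsilon.$$

Summing the iteration counts over $k<m$ proves the theorem. □

The algorithm uses none of $K$, $L_1$, $L_2$ and $\varepsilon$. The smoothness assumptions hold with $L_2=0$ for variational inequalities with a Lipschitz Jacobian. They also hold with $L_2=0$ for quadratic bifunctions, which include both families of test problems in [6].

### 4.2 Comparison with other algorithms

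An iteration solves at most six convex programs over $C$: two at $x$, two at $\hat x$, program (12), and one for $\varphi_0(z)$ at a null step. The slopes $b_i$ require $N$ products of $J(z,y)^T$ with a vector. For an affine variational inequality, an iteration thus accesses the matrix through $N+O(1)$ products with it or its transpose.

Bilinear saddle point problems with matrix $A$ on two Euclidean balls of radii $R_1,R_2$ give monotone affine variational inequalities, which are $1$-sufficient. Their duality gap equals $\varphi_0$. In sufficiently high dimension, any deterministic first-order method needs, in the worst case, a number of products of order $\|A\|R_1R_2/\varepsilon$ to reduce this gap to $\varepsilon$ [20, 23]. For fixed $N$ and $K$, the order $1/\varepsilon$ in Theorem 4.1 therefore cannot be improved by such methods. The theorem attains this order on a class that also contains Example 3.1, where the direction of [6] can be an ascent direction and the solution is unstable for the extragradient method with any constant stepsizes.

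The comparison concerns worst-case bounds only. We do not claim that the factor $K^2$ or the $N$ products per iteration are necessary. The absolute constants have not been optimized, and no numerical tests have been carried out.
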